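# A constant-factor approximation algorithm for multi-level facility location with graded buy-at-bulk edge costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the design of a hierarchical network in which every demand passes through one facility on each of $L$ levels. The levels share one metric, but each has its own facilities, opening costs and cable types. We call an instance *graded* if no cable is both smaller and more expensive per unit of capacity than a cable of a lower level, and no facility is smaller than a cable on or below its level. For graded instances we give a deterministic polynomial time approximation algorithm whose ratio is an absolute constant, independent of the numbers of levels and cable types. The algorithm rounds the natural layered flow relaxation. In particular, this relaxation has a constant integrality gap for $k$-cable facility location. We also show that the gap can be $\Omega(\log L/\log\log L)$ if either of the two conditions is dropped.

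## 1 Introduction

Bley, Hashemi and Rezapour [1] gave a constant-factor approximation for networks with two tiers. In their model, clients share capacitated cables to reach open facilities, and an uncapacitated core connects these facilities. Telecommunication networks usually have more tiers, and both the equipment and the cables of every tier must be dimensioned. We show that a constant factor can be achieved for any number of tiers, under a condition that relates their technologies.

In *multi-level buy-at-bulk facility location* (multi-level BBFL), we are given a complete graph on a set $V$ with metric edge lengths $c$, clients $D\subseteq V$ with demands $d_j\in\mathbb Z_{>0}$, and levels $1,\dots,L$. Each level has a nonempty list of cable types. Type $k$ has a capacity $u_k\in\mathbb Z_{>0}\cup\{\infty\}$ and a price $\sigma_k>0$ per unit length, and we write $\delta_k=\sigma_k/u_k$. Each level also has a nonempty set of facilities. Facility $i$ is located at a vertex, and each copy of it has cost $f_i\ge0$ and capacity $\kappa_i\in\mathbb Z_{>0}\cup\{\infty\}$.

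A client sends its whole demand along a path of level 1 to a facility of level 1. From there it follows a path of level 2 to a facility of level 2, and so on up to a facility of level $L$. We must choose these routes and install enough cables and facility copies on every level to carry them simultaneously, at minimum total cost.

An instance is *graded* if the following two conditions hold.

**(G1)** If cable type $k'$ is on a higher level than cable type $k$, then $u_{k'}\ge u_k$ or $\delta_{k'}\le\delta_k$.

**(G2)** If cable type $k$ is on the level of facility $i$ or below it, then $\kappa_i\ge u_k$.

Condition (G1) holds if capacities do not decrease from one level to the next, whatever the prices are. It also holds if costs per unit of capacity do not increase, whatever the capacities are. It does not restrict the types within one level. It does exclude, for example, repeating on two levels a list with a small cable and a larger, more economical one. Condition (G2) always holds for uncapacitated facilities.

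Our main result, Theorem 11, is a deterministic constant-factor approximation for graded instances, relative to a linear programming relaxation. We know of no earlier constant factor even for two levels with several cable types on each. Our constant is large and has not been optimized. The problems discussed below are all graded special cases, and much smaller constants are known for each of them separately.

*Connected facility location with buy-at-bulk edge costs* (buy-at-bulk ConFL) has two levels, the second with a single uncapacitated cable of price $M$. The algorithm for several cable types in [1] is analyzed for $M$ greater than twice the largest access price; see also [2]. Friggstad et al. [3] proved a constant integrality gap for the connected problem.

The *single-sink buy-at-bulk problem* has one level and one free facility. Guha et al. [4] found the first constant-factor approximation for it. For $K$ cable types, Garg et al. [5] bounded the gap of a flow relaxation by $O(K)$, and Talwar [6] obtained a constant gap.

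The *$k$-cable facility location problem* has one level and uncapacitated facilities. Ravi and Sinha [7] gave an $O(K)$-approximation, Meyerson et al. [8] an $O(\log|D|)$-approximation, and Friggstad et al. [3] an $O(K)$ bound on the integrality gap. Recently, Zhao and Xiao [9] obtained a randomized 174-approximation through facility location with penalties. Their guarantee is relative to the integral optimum. The case $L=1$ of our theorem gives a deterministic algorithm and a flow relaxation with constant gap. In contrast, the gap is logarithmic if fixed and per-unit costs may vary freely from edge to edge [10].

The *multi-level facility location problem* has uncapacitated facilities and linear edge costs, that is, cables of capacity one. Aardal et al. [11] gave a 3-approximation for any number of levels. Guha et al. [12] gave constant factors for related layered placement problems.

The multi-cable algorithms of [1,4] first discard cable types until the remaining prices grow geometrically. A level cannot be discarded, so many levels may have similar prices, and merging demand on each of them may be far too expensive. Our algorithm decides locally on which levels to merge. It works from the top level down, and whenever one client needs a finer network, it refines a whole ball around that client. This rule and its analysis, in Lemmas 7 and 8, are the main new ingredients.

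We combine them with known ideas. These are filtering [13], buying paths from disjoint parts of a fractional solution [11], moat packing [14], and collecting demand on a tree until a cable is full [15,7,4,1].

Section 2 describes the relaxation. Section 3 rounds it for graded instances. Section 4 shows that its gap is unbounded without either (G1) or (G2).

## 2 Relaxing multi-level BBFL

Number all cable types $1,\dots,K$, level by level, and within a level by nonincreasing $\delta_k$. We define a directed network with nodes $(v,k)$ for $v\in V$ and $1\le k\le K+1$. The node $(v,k)$ lies *over* $v$, and the nodes $(v,K+1)$ are sinks. Each arc $e$ has a fixed cost $f_e$ and a per-unit cost $a_e$.

- For $v\ne w$ and $k\le K$, there is an arc $(v,k)\to(w,k)$ with $f_e=\sigma_kc(v,w)$ and $a_e=\delta_kc(v,w)$.
- If types $k$ and $k+1$ are on the same level, there is an arc $(v,k)\to(v,k+1)$ of zero cost for every $v$.
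- If $k$ is the last type of its level, each facility $i$ of that level, located at $v$, gives an arc $(v,k)\to(v,k+1)$ with $f_e=f_i$ and $a_e=f_i/\kappa_i$.

A *routing* consists of a path $P_j$ from $(j,1)$ to a sink for each client $j$. Its cost is $f(\bigcup_jP_j)+\sum_jd_j\,a(P_j)$, and we call the second term its *flow cost*. The next lemma is the usual linearization of cable costs [4,5].

**Lemma 1.** *(i) A routing can be turned in polynomial time into a solution of no greater cost, whose cables form a forest on each level. (ii) Some routing costs at most twice as much as an optimal solution.*

*Proof.* Consider a set of routes with one type chosen for every used edge on every level. Its *linear cost* charges $\sigma_k+\delta_kx$ per unit length for an edge of type $k$ and load $x>0$, and $f_i(1+x/\kappa_i)$ for a facility of load $x>0$. This is enough to pay for the required capacity.

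Given a routing or a solution, choose on each edge and level the type of least $\delta_k$ among those present. The linear cost is then at most the cost of the routing, or at most twice the cost of the solution. Now reroute all demand along a shortest path forest for the per-unit costs, using only the edges and facilities already present. The linear cost does not increase, which proves (i).

For (ii), note that loads are now nondecreasing along every route. Give each edge of load $x$ the first type of its level that minimizes $\sigma_k+\delta_kx$. This index is nondecreasing in $x$, so the routes become paths of the network. □

We use the relaxation

$$\min\ \sum_e f_ey_e+\sum_{j\in D}d_j\sum_e a_ex_{je}\tag{LP}$$

where $x_j$ is a unit flow from $(j,1)$ to the sinks and $0\le x_{je}\le y_e$ for all $j$ and $e$.

From here to the end of Section 3, the instance is graded. Call type $k$ *leading* if $\delta_k\le\delta_{k'}$ for all $k'<k$. Let $1=k_1<\dots<k_S$ be the leading types, and put $k_{S+1}=K+1$. *Stage* $s$ consists of the arcs with a tail $(v,k)$ such that $k_s\le k<k_{s+1}$.

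Write $[v,s]$ for the node $(v,k_s)$. Every path from a client to a sink visits the stages in order and enters stage $s$ at such a node. We call the arcs $[v,s]\to[w,s]$ *hops*.

Let $\bar\delta_s=\delta_{k_s}$, so that $\bar\delta_1\ge\dots\ge\bar\delta_S$. The *price* $\bar\sigma_s$ of stage $s$ is $\sigma_{k_s}$ rounded down to an integer power of two. Consider an arc $e$ of stage $s$ whose ends lie over $v$ and $w$. Its *length* is $\lambda_e=a_e/\bar\delta_s$ if $\bar\delta_s>0$, and $\lambda_e=c(v,w)$ otherwise.

**Lemma 2.** *Such an arc satisfies $\lambda_e\ge c(v,w)$, $a_e=\bar\delta_s\lambda_e$ and $f_e\ge\bar\sigma_s\lambda_e$. If it is a hop, then $\lambda_e=c(v,w)$ and $f_e\le2\bar\sigma_s\lambda_e$.*

*Proof.* The claim about hops is immediate. Let $k=k_s$.

If $\delta_k=0$, then $u_k=\infty$. By the numbering and (G1), all later types also have $\delta=0$, so $k$ is the only type of the stage. By (G2), the facilities of the stage are uncapacitated. The claims follow.

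If $\delta_k>0$, every other type $k'$ of the stage has $\delta_{k'}>\delta_k$. This gives $\lambda_e\ge c(v,w)$. It also shows that $k'$ is on a higher level, so $u_{k'}\ge u_k$ by (G1). Together with (G2), we get $f_e\ge u_ka_e=\sigma_k\lambda_e$ for every arc of the stage. □

We use (G1) and (G2) only through this lemma.

## 3 Approximating graded multi-level BBFL

Solve (LP) and decompose each flow $x_j$ into polynomially many simple paths, discarding cycles. This defines a random path $P_j$ with $\Pr[e\in P_j]\le y_e$. Put

$$F^*=\sum_ef_ey_e,\qquad A^*=\sum_jd_j\,E[a(P_j)].$$

Then $F^*+A^*$ is at most the value of (LP). We write $B(v,r)$ for the closed ball of radius $r$ around $v$.

For $0\le s\le S$, let $\Lambda_j(s)$ be the length of $P_j$ in stages $1,\dots,s$. Let $\mathrm{med}_j(s)$ be the least number $t$ with $\Pr[\Lambda_j(s)\le t]\ge\frac12$. For $v\in V$ define

$$p_s(v)=\min_{j\in D}\big(c(v,j)+\mathrm{med}_j(s)\big),\qquad q_s(v)=\min_{j\in D}\big(c(v,j)+4E[\Lambda_j(s)]\big).$$

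Both functions are 1-Lipschitz in $v$ and nondecreasing in $s$. Moreover, $p_s\le q_s$, and $q_0$ vanishes on the clients. For an interval $I$ of stages, write $q_I=q_{\min I-1}$ and $p_I=p_{\max I}$.

**Lemma 3.** *For every vertex $v$ and interval $I$, there is a client $j$ such that, with probability at least $\frac14$,*

$$c(v,j)+\Lambda_j(\min I-1)\le q_I(v)\quad\text{and}\quad c(v,j)+\Lambda_j(\max I)\ge p_I(v).$$

*Proof.* Take the client that attains $q_I(v)$. The first inequality fails with probability at most $\frac14$, by Markov's inequality. The second holds with probability at least $\frac12$. □

Next we choose a stage in which a client should travel a given distance. For $j\in D$ and $0<\rho\le p_S(j)/4$, the *window* $W(j,\rho)$ is the interval from the first stage $s$ with $q_s(j)>\rho$ to the first stage $s$ with $p_s(j)\ge4\rho$. It is nonempty, and $W=W(j,\rho)$ satisfies $q_W(j)\le\rho$ and $p_W(j)\ge4\rho$. Let $m(j,\rho)$ be the earliest stage of minimum price in the window.

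For a stage $s$, let $I(s)$ be the maximal interval containing $s$ in which all prices are at least $\bar\sigma_s$. Define the 1-Lipschitz functions

$$\varphi_s=\max\{p_{s-1},\,q_{I(s)}\}\quad(1\le s\le S),\qquad \varphi_{S+1}=p_S.$$

**Lemma 4.** *The stage $m(j,\rho)$ is nondecreasing in $\rho$. If $m(j,\rho)=s$, then $W(j,\rho)\subseteq I(s)$ and*

$$q_{I(s)}(j)\le\rho,\qquad p_{I(s)}(j)\ge4\rho,\qquad\varphi_s(j)<4\rho.$$

*Proof.* Both ends of the window are nondecreasing in $\rho$. If $\rho<\rho'$ and $m(j,\rho')<m(j,\rho)$, then both stages lie in both windows. The same one of them would then be preferred in both, a contradiction.

The inclusion holds because $s$ has minimum price in the window. It implies the first two inequalities. The third follows because $s\in W(j,\rho)$ gives $p_{s-1}(j)<4\rho$. □

The first part of our algorithm creates *posts*. A post $z$ has a center in $V$, also denoted $z$, a radius $r_z$ and a stage $s_z$. At any moment, let

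$$\Delta(v)=\min_z\big(c(v,z)+r_z\big),$$

where the minimum is over the posts created so far and is initially infinite. This function only decreases, and it is 1-Lipschitz once a post exists.

To *offer* a vertex $v$ at stage $s$ means to test whether $\Delta(v)>17\varphi_s(v)$ and, if so, to create a post with center $v$, radius $\varphi_s(v)$ and stage $s$. In either case, $\Delta(v)\le17\varphi_s(v)$ holds afterwards.

**Algorithm 1**

---

1. Offer every vertex at stage $S+1$.
2. *For* $s=S,S-1,\dots,1$ *Do*

   *While* there is a client $j$ with $\rho:=\Delta(j)/104>0$ and $m(j,\rho)=s$, offer all vertices of $B(j,2\rho)$ at stage $s$, in order of nondecreasing $\varphi_s$.

---

Step 1 ensures that $\Delta(j)/104\le p_S(j)/4$, so the windows in Step 2 are defined. We call one iteration of the while loop a *batch* $\beta=(j,\rho,s)$. We denote the set of posts that it creates by $Z_\beta$. For $0\le s\le S$, let $\Delta_s$ be the function $\Delta$ defined by the posts of stages greater than $s$.

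**Lemma 5.**

*(i) A batch $(j,\rho,s)$ creates a post of radius less than $4\rho$. From then on, $\Delta(v)\le c(v,j)+6\rho$ for all $v$.*

*(ii) Each client starts at most one batch per stage.*

*(iii) We have $\Delta_s(j)\le416\,E[\Lambda_j(s)]$ for all $j\in D$ and $0\le s\le S$.*

*Proof.* The first vertex $v$ offered in the batch has $\varphi_s(v)\le\varphi_s(j)<4\rho$ and $\Delta(v)\ge102\rho$. It therefore becomes a post, which proves (i).

A client that starts a batch at stage $s$ has $\Delta(j)=104\rho>26\varphi_s(j)$. After the batch it has $\Delta(j)\le17\varphi_s(j)$. This proves (ii).

For (iii), we claim that $\Delta_s(j)=0$ or $m(j,\Delta_s(j)/104)\le s$. This is clear for $s=S$. It passes from $s$ to $s-1$ by the monotonicity of $m$ and the stopping condition of the while loop. By the definition of the window, it implies $\Delta_s(j)\le104\,q_s(j)\le416\,E[\Lambda_j(s)]$. □

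We now buy a piece of a fractional path for each post. The *heir* of $z$ is the first post $z'$ created after $z$ that satisfies $c(z,z')\le r_z+r_{z'}$. The post $z$ is *live* in stages $s_{z'},\dots,s_z-1$. If it has no heir, it is live in stages $1,\dots,s_z-1$.

Suppose that $z$ is live in some stage. Take the client $j$ that attains $p_{s_z-1}(z)$, a value which is at most $r_z$. Among the outcomes of $P_j$ with $\Lambda_j(s_z-1)\le\mathrm{med}_j(s_z-1)$, choose one whose part in the live stages has the least fixed cost. This part is the *column* of $z$. It has length at most $r_z$ and lies over $B(z,r_z)$.

The part of a column in a single stage $s$ is a *ride*. It leads from a node $[v,s]$ to a node $[w,s+1]$, and we say that it starts at $v$ and ends at $w$.

**Lemma 6.**

*(i) The fixed costs of all columns sum to at most $2F^*$.*

*(ii) For every post $z$ and every $1\le s<s_z$, there is a ride $R(z,s)$ of stage $s$ that lies over $B(z,2r_z)$. Joined by hops, the rides $R(z,1),\dots,R(z,s_z-1)$ form a walk of length at most $4r_z$.*

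*Proof.* Let $E_z$ consist of the arcs in the live stages of $z$ whose tails lie over $B(z,r_z)$. The column is the cheapest outcome of an event of probability at least $\frac12$. Its fixed cost is therefore at most $2\sum_{e\in E_z}f_ey_e$.

Suppose that the ball of $z$ meets the ball of a later post $z''$. Then $z$ has an heir that was created no later than $z''$. So $z$ is live only in stages at least $s_{z''}$, and $z''$ only in smaller stages. The sets $E_z$ are thus disjoint, which proves (i).

When the heir $z'$ of $z$ was created, we had $17r_{z'}<\Delta(z')\le2r_z+r_{z'}$. Hence $r_{z'}<r_z/8$. Let $z=z_0,z_1,\dots$ be the chain of successive heirs, with radii $r_0,r_1,\dots$. Their live stages partition $\{1,\dots,s_z-1\}$, and their columns supply the rides $R(z,s)$.

These columns stay within distance $r_0+2\sum_{i\ge1}r_i\le2r_0$ of $z$. Their total length is at most $\frac87r_0$. The hops between them have total length at most $\sum_i2(r_i+r_{i+1})\le\frac{18}7r_0$. □

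The next two lemmas bound the cost of connecting the columns.

**Lemma 7.** *Summing over all batches $(j,\rho,s)$, we have $\sum\bar\sigma_s\rho\le16F^*$.*

*Proof.* For a batch $\beta=(j,\rho,s)$ with window $W$, let $E_\beta$ consist of the arcs in the stages of $W$ whose tails lie over $B(j,2\rho)$. Apply Lemma 3 to $j$ and $W$, obtaining a client $\hat\jmath$.

Along $P_{\hat\jmath}$, track the quantity $c(j,\hat\jmath)$ plus the length traversed so far. With probability at least $\frac14$, it is at most $\rho$ when $W$ begins and at least $4\rho$ when $W$ ends. In that case, the arcs of $W$ entered while it is at most $2\rho$ belong to $E_\beta$ and have total length at least $\rho$. Therefore

$$\rho\le4\sum_{e\in E_\beta}y_e\lambda_e.\tag{1}$$

Fix an arc $e$ of stage $t$ with tail over $v$, and fix a price $\sigma$. Consider the batches with $e\in E_\beta$ and $\bar\sigma_s=\sigma$. If there are any, then $\sigma\le\bar\sigma_t$. They all have the same interval $I(s)=I$, because these intervals all contain $t$. We claim that there are at most two such batches.

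Let $\beta=(j,\rho,s)$ and $\beta'=(j',\rho',s')$ be two of them, with $\beta$ executed first. When $\beta'$ begins,

$$102\rho'\le\Delta(v)\le17\varphi_s(v).$$

Hence $\varphi_s(j')\ge6\rho'-2\rho'=4\rho'$. Since $q_I(j')\le\rho'$, this means that $p_{s-1}(j')\ge4\rho'$. So every stage in the window of $\beta'$ is smaller than $s$.

In particular, $s'<s$. If a third such batch followed $\beta'$, the same argument would give $t<s'$. The window of $\beta$ contains $t$ and $s$, so it would also contain $s'$. This contradicts the choice of $s$ as its earliest stage of minimum price, and the claim follows.

The prices $\sigma\le\bar\sigma_t$ sum to at most $2\bar\sigma_t$. When we multiply (1) by $\bar\sigma_s$ and sum over all batches, the arc $e$ therefore contributes at most $16\bar\sigma_t\lambda_ey_e\le16f_ey_e$. □

Let $T_\beta$ be the length of a minimum spanning tree on the centers of $Z_\beta$. A batch creates its posts in order of nondecreasing radius. So any two of them satisfy

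$$c(z,z')>16\max\{r_z,r_{z'}\}.\tag{2}$$

Suppose that $|Z_\beta|\ge2$. The centers are at most $4\rho$ apart and each is incident to a tree edge, so (2) gives

$$r_z<\rho/4\quad(z\in Z_\beta),\qquad\sum_{z\in Z_\beta}r_z\le T_\beta/8.\tag{3}$$

**Lemma 8.** *Summing over all batches $\beta=(j,\rho,s)$, we have $\sum\bar\sigma_sT_\beta\le1728F^*$.*

*Proof.* A *family* consists of all batches with the same price $\bar\sigma_s=\sigma$ and the same interval $I(s)=I$. Let $\mu$ be the sum of $y_e\lambda_e$ over the arcs in the stages of $I$. Different families of the same price have disjoint intervals. By Lemma 2, the values $\sigma\mu$ of all families therefore sum to at most $2F^*$. By Lemma 7, it suffices to show for each family that

$$\sum_\beta T_\beta\le224\,\mu+80\sum_\beta\rho_\beta.\tag{4}$$

Fix a family. We spread $\mu$ over a continuous space, give the batches disjoint zones of this space, and pack moats in each zone.

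*The space.* For each arc $e$ in the stages of $I$ with $\lambda_e>0$, with tail over $v$ and head over $w$, attach the following line segments to $(V,c)$.

- One segment joins $v$ to $w$, and is a loop if $v=w$. It has length $\lambda_e$ and density $y_e$.
- If $p_I(v)>0$, a second segment, the *spur* of $e$, is attached to $v$ by one end only. It has length $p_I(v)$ and density $6y_e\lambda_e/p_I(v)$.

Let $\Omega$ be the resulting metric space. Distances within $V$ are unchanged, since $\lambda_e\ge c(v,w)$. The *mass* of a subset of $\Omega$ is the integral of the density over it. The total mass is at most $7\mu$.

Let $z$ be a vertex with $\theta:=p_I(z)/4>0$ and $q_I(z)\le\theta$. We define a random curve for $z$ on the event of Lemma 3 for $z$ and $I$. On this event, the part of the path in $I$ starts within distance $q_I(z)$ of $z$ and has length at least $\theta$. Choose a uniformly random point in its initial portion of length $\theta$, and let $e$ be the arc containing that point. The curve follows the path from the beginning of $I$ to the tail of $e$, and then runs to the tip of the spur of $e$.

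The tail of $e$ lies over a vertex $v$ with $c(v,z)\le2\theta$, so $2\theta\le p_I(v)\le6\theta$. Thus the curve ends at distance at least $2\theta$ from $V$. It uses the spur of $e$ with probability at most $y_e\lambda_e/\theta\le6y_e\lambda_e/p_I(v)$. Hence it uses every segment with probability at most the density of that segment.

*The zones.* Let $\beta=(j,\rho,s)$ be executed before $\beta'=(j',\rho',s')$. By Lemma 5(i),

$$104\rho'\le c(j,j')+6\rho.\tag{5}$$

The *parent* of $\beta'$ is the last batch $\beta$ of the family that is executed before $\beta'$ and satisfies $c(j,j')\le4\rho$, if there is one. In that case (5) gives $\rho'\le\rho/10$. The *zone* $\Omega_\beta$ is the ball $B(j,3\rho)$ in $\Omega$, minus the balls $B(j',5\rho')$ of all children $\beta'$ of $\beta$.

We claim that the zones are disjoint. Suppose that $\beta_0$ is executed after $\beta$ and that $B(j_0,3\rho_0)$ meets $B(j,3\rho)$. Let $\beta_0,\beta_1,\dots,\beta_i$ be the longest chain of successive parents that are all executed after $\beta$. Since $3\rho_0+4(\rho_1+\dots+\rho_i)\le5\rho_i$, we have

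$$B(j_0,3\rho_0)\subseteq B(j_i,5\rho_i).$$

Hence $c(j,j_i)\le3\rho+5\rho_i$. By (5), this gives $\rho_i\le\rho/11$, and so $c(j,j_i)\le4\rho$. Thus $\beta_i$ has a parent that is executed no earlier than $\beta$. By the choice of the chain, this parent is $\beta$. So $B(j_0,3\rho_0)$ is disjoint from $\Omega_\beta$, as claimed.

*The moats.* Fix a batch $\beta=(j,\rho,s)$ of the family with $|Z_\beta|\ge2$. For $0<\tau<\rho$, join two posts of $Z_\beta$ if their distance is at most $4\tau$, and call the connected components *clusters*. Let $n(\tau)$ be the number of clusters. Kruskal's algorithm shows that

$$T_\beta=4\int_0^\rho(n(\tau)-1)\,d\tau.$$

Call a cluster *ripe* if all its posts have radius at most $\tau$, and let $n'(\tau)$ count the ripe clusters. By (2), every other cluster is a single post $z$ with $r_z>\tau$. By (3), the integral of $n-n'$ is thus at most $T_\beta/8$. It follows that

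$$T_\beta\le8\int_0^\rho n'(\tau)\,d\tau.\tag{6}$$

The *boundary* of a ripe cluster $C$ is the set of points of $\Omega$ at distance exactly $\tau$ from $C$. It lies in $B(j,3\rho)$, and its points are at distance exactly $\tau$ from $Z_\beta$. The boundaries of different ripe clusters are more than $2\tau$ apart. For all but finitely many $\tau$, each boundary is a finite set of interior points of segments.

Take a post $z\in C$. By Lemma 4 and (3), we have $p_I(z)\ge2\rho$ and $q_I(z)\le r_z<\rho/4$. So the random curve for $z$ is defined with probability at least $\frac14$. It starts within distance $r_z\le\tau$ of $C$ and ends at distance at least $\rho$ from $C$. It must therefore meet the boundary of $C$. Consequently, the densities at the points of this boundary sum to at least $\frac14$.

The distance to $Z_\beta$ has slope $\pm1$ along the segments. Integrating over $\tau$, we see that the ripe clusters whose boundaries lie in $\Omega_\beta$ contribute at most $4\,\mathrm{mass}(\Omega_\beta)$ to the integral in (6).

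Every other boundary meets the ball $B(j',5\rho')$ of a child. In that case, some post $z$ of the cluster satisfies

$$104\rho'\le c(j',z)+r_z\le5\rho'+2\tau,$$

because $z$ already existed when the child began. The ball of the child then has diameter less than $2\tau$, so it meets only one boundary for this value of $\tau$. Moreover, the values of $\tau$ for which it meets any boundary lie in an interval of length $10\rho'$. Altogether,

$$T_\beta\le32\,\mathrm{mass}(\Omega_\beta)+80\sum_{\beta'\text{ child of }\beta}\rho'.$$

The zones are disjoint and each batch has at most one parent. Summing over the family gives (4). □

For each stage $s$ we now define an undirected graph $H_s$ on $V$. Every batch $\beta=(j,\rho,s)$ contributes the following edges.

- It contributes a minimum spanning tree on the centers of $Z_\beta$.
- For each $z\in Z_\beta$ that has a column, it contributes an edge from $z$ to the vertex where this column ends.
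- Let $z^*$ be the post that attained $\Delta(j)$ when the batch began. The batch contributes one edge from a center in $Z_\beta$ to $z^*$ if $s_{z^*}=s$, and to the start of $R(z^*,s)$ otherwise.

**Lemma 9.** *In $H_1$, every client is connected to the start of a ride of stage 1. In $H_s$ with $s>1$, the end of every ride of stage $s-1$ is connected to the start of a ride of stage $s$. Moreover, $\sum_s\bar\sigma_s\,c(H_s)\le5368F^*$.*

*Proof.* By induction over the batches, the center of every post of stage $s$ is connected in $H_s$ to the start of a ride of stage $s$.

A ride of stage $s-1$ either ends the column of a post of stage $s$, or is followed by the next ride of its own column. For a client $j$, Lemma 5(iii) gives $\Delta_0(j)=0$. So there is a post $z$ with center $j$ and radius 0. Either $s_z=1$, or $R(z,1)$ starts at $j$. This proves the connectivity claims.

The first two kinds of edges of a batch have total length at most $\frac98T_\beta+4\rho$, by (3) and Lemma 5(i). The last edge has length at most $2\rho+2\cdot104\rho$. Lemmas 7 and 8 give the bound $(\frac98\cdot1728+214\cdot16)F^*=5368F^*$. □

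The columns and the graphs $H_s$ form a cheap network, but routes in it may be long. We show next that short routes exist if arbitrary hops are allowed. Let $\pi[v,s]$ be the least per-unit cost of a walk from $[v,s]$ to a sink that consists of hops and whole rides. It is finite, by Lemma 6(ii) applied to a post of stage $S+1$.

**Lemma 10.**

*(i) We have $\sum_jd_j\,\pi[j,1]\le11648A^*$.*

*(ii) Along any hop or ride, $\pi$ increases by at most the per-unit cost of that hop or ride.*

*Proof.* Fix a client $j$. The value $\Delta_s(j)$ is nondecreasing in $s$. Split the stages into maximal intervals on which it is zero, or on which it stays in one range $(2^{h-1},2^h]$ with $h\in\mathbb Z$. For an interval with last stage $t$, take the post $z$ that attains $\Delta_t(j)$, and use the ride $R(z,s)$ in each stage $s$ of the interval. Join all these rides by hops, starting from $[j,1]$.

An interval with value zero contributes no length. By Lemma 6(ii), the rides of an interval with range $(2^{h-1},2^h]$ lie over $B(j,2\cdot2^h)$. So the first hop of this interval has length at most $3\cdot2^h$, and the rest has length at most $4\cdot2^h$. Summing a geometric series, the length of the walk in stages $1,\dots,s$ is at most

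$$28\Delta_s(j)\le11648\,E[\Lambda_j(s)].$$

Multiply this bound by $\bar\delta_s-\bar\delta_{s+1}\ge0$, where $\bar\delta_{S+1}=0$, and sum over $s$. This gives $\pi[j,1]\le11648\,E[a(P_j)]$, and (i) follows.

For a hop, (ii) holds because the reverse hop has the same cost. Now consider a ride from $[v,s]$ to $[w,s+1]$. We may assume that $s<S$. An optimal walk from $[v,s]$ enters the next stage at some node $[w',s+1]$, having paid at least $\bar\delta_sc(v,w')$. Since $\bar\delta_{s+1}\le\bar\delta_s$,

$$\pi[w,s+1]\le\bar\delta_s\big(c(w,v)+c(v,w')\big)+\pi[w',s+1]\le\bar\delta_sc(v,w)+\pi[v,s].$$

The per-unit cost of the ride is at least $\bar\delta_sc(v,w)$. □

As in [15], small amounts of demand will follow the cheap network, while amounts of roughly a full cable or more take short routes.

**Algorithm 2**

---

1. Solve (LP) and run Algorithm 1. Compute the columns, the graphs $H_s$ and the values $\pi$. Place the demand of each client $j$ at $[j,1]$.
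2. *For* $s=1,\dots,S$ *Do*

   Choose a forest in $H_s$ whose roots are the starts of the rides of stage $s$ and which contains all vertices connected to them. Process its vertices from the leaves to the roots. At a vertex $v$, let $X$ be the demand currently at $[v,s]$.
   - *Heavy move.* If $\bar\delta_sX\ge\bar\sigma_s$, send all of it along a walk that attains $\pi[v,s]$, until it leaves stage $s$.
   - *Light move.* Otherwise, send it by a hop to the parent of $v$. If $v$ is a root, send it along one ride of stage $s$ that starts at $v$.
3. Remove cycles from the resulting walks and apply Lemma 1(i).

---

**Theorem 11.** *For graded instances of multi-level BBFL with any numbers of levels and cable types, (LP) has integrality gap at most $35000$, and Algorithm 2 is a deterministic polynomial time $70000$-approximation algorithm.*

*Proof.* By Lemma 5(ii), there are polynomially many batches and posts, so all steps take polynomial time. Demand always leaves a stage by a ride. By Lemma 9, the next forest therefore contains every vertex at which demand arrives. Hence all demand reaches the sinks, and no client's demand is split.

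Let $A_{\rm light}$ and $A_{\rm heavy}$ be the total flow costs of the two kinds of moves. A light move of length $\lambda$ in stage $s$ has flow cost at most $\bar\sigma_s\lambda$. Each forest edge and each ride carries at most one light move. Lemmas 2, 6 and 9 thus give

$$A_{\rm light}\le5368F^*+2F^*=5370F^*.$$

Consider the sum, over all clients $j$, of $d_j$ times the value of $\pi$ at the current position of its demand. A heavy move lowers this sum by exactly its flow cost. A light move raises it by at most its flow cost, by Lemma 10(ii). The sum ends at zero, so Lemma 10(i) gives

$$A_{\rm heavy}\le11648A^*+A_{\rm light}.$$

The columns and the hops of the light moves have fixed cost at most $2F^*+2\cdot5368F^*=10738F^*$. A hop of length $\lambda$ in a heavy move has fixed cost at most $2\bar\sigma_s\lambda\le2\bar\delta_sX\lambda$. These hops therefore have total fixed cost at most $2A_{\rm heavy}$. The routing costs at most

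$$10738F^*+A_{\rm light}+3A_{\rm heavy}\le32218F^*+34944A^*.$$

This proves the bound on the gap. The approximation ratio follows from Lemma 1. □

**Corollary 12.** *For $k$-cable facility location, (LP) has a constant integrality gap. This problem and buy-at-bulk ConFL with any core price $M>0$ have deterministic constant-factor approximation algorithms.*

*Proof.* An instance with one level and uncapacitated facilities is graded. For buy-at-bulk ConFL, guess a facility $r$ of an optimal solution. Add a second level with one uncapacitated cable of price $M$ and one free uncapacitated facility at $r$. This instance is graded too. □

## 4 Dropping the grading conditions

Finally, we show that neither condition can simply be omitted from the gap bound of Theorem 11. This result concerns the relaxation only, and does not prove hardness of approximation.

**Theorem 13.** *There are instances satisfying (G1), with one cable type per level, on which (LP) has integrality gap $\Omega(\log L/\log\log L)$. The same is true for instances satisfying (G2).*

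*Proof.* Let $h\ge3$ be odd, and put $n=h^h$ and $Q=n^3$. Take a complete $h$-ary tree of height $h$, in which the edges between heights $t$ and $t+1$ have length $h^t$. Attach to every leaf $v$ a twin $v'$ at distance $1/Q$, and use the resulting tree metric. Each tree node of height $t\in\{0,\dots,h\}$ is a client of demand $Q^{2t}$.

Number the levels $0,\dots,n$. Each has one uncapacitated cable, of price 1 on level 0 and of price $Q$ on the other levels. Thus (G1) holds.

Level $i$ has facilities at $v$ and $v'$ for every leaf $v$. The *regular* one is at $v$ if $i$ is even and at $v'$ if $i$ is odd. It is free and uncapacitated. The other one has capacity 1 and cost $Q^{1-2t(i)}$, where $t(i)$ is the least $t\in\{0,\dots,h\}$ such that $h^{h-t}$ divides $i$. We call this cost the *toll*. A client of height $t$ that uses this facility pays at least $Q$ if $h^{h-t}$ divides $i$, and at most $1/Q$ otherwise.

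*A fractional solution.* On level 0, each client of height $t$ spreads its flow evenly over the $h^t$ leaves below it. The value $y_e=1/h$ on all downward tree arcs suffices for this, and it costs $n$.

For every leaf and every level $i\ge1$, put $y_e=2/n$ on the arc from the regular site of level $i-1$ to that of level $i$. This costs $2n$. For a client of height $t$, divide the levels $1,\dots,n$ into consecutive blocks of $h^{h-t}$ levels. In each block and at each of its leaves, the client moves its flow $h^{-t}$ once from one twin to the other. At least half of the block's arcs point in the required direction, so their total capacity suffices.

The client then uses the regular facility whenever $h^{h-t}$ divides $i$. There are at most $2n$ clients, so the fixed and flow costs of all tolls sum to at most $4n(n+1)/Q\le1$. The value of (LP) is therefore at most $3n+1$.

*Routings.* We claim that every routing costs at least $(h+1)n/2$. We may assume that it costs less than $Q$ and that its cable arcs follow edges of the tree with twins. Above level 0, it then moves only between twins.

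Consider a client of height $t$. If it leaves its subtree on level 0, we charge $h^t$ to the edge above it, which costs that much. Otherwise it ends level 0 at a leaf in its subtree or at the twin of that leaf. It must use the regular facilities there on levels $0,h^{h-t},2h^{h-t},\dots,n$. These alternate between the twins because $h$ is odd. So the client crosses between the twins on at least $h^t$ levels above level 0, and we charge $h^t$ to this leaf.

A leaf with crossings on $b$ such levels causes a cost of at least $b$. It is charged at most once for each $t$ with $h^t\le b$, and hence at most $2b$ in total. All charges sum to $\sum_th^{h-t}h^t=(h+1)n$, which proves the claim. The gap is thus at least $h/6$, with $L=h^h+1$.

*Instances satisfying (G2).* Make all the facilities above free and uncapacitated. After each level $i$, insert a level with one cable of capacity 1 and a very large price $\Theta$. For every leaf, the new level has two free uncapacitated facilities. One is at the regular site of level $i$. The other is at a new vertex, attached to the non-regular site by an edge of length $Q^{1-2t(i)}/\Theta$.

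For large $\Theta$, moving between twins or along the tree on an inserted level costs more than $Q$. Demand that ends level $i$ at a non-regular site must therefore pay the same toll as before, and the lower bound on routings is unchanged. The fractional solution returns from the new vertices on the following level, at a total cost that tends to zero as $\Theta$ grows. The gap is again $\Omega(h)$, now with $L=2(h^h+1)$. □
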